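# Weight Updating Alone Revises Read-Once Domain Theories

Claude

*Autonomous unpublished manuscript*

## Abstract

The PTR algorithm of Koppel, Feldman and Segre looks for flaws in a propositional domain theory by attaching a probability to each element and updating these probabilities from examples. Its known convergence proof relies on a separate repair procedure and does not show that the updates point to the right elements. We show that they do, for read-once theories with independent observables whose flaws can be corrected by deletion. Averaged over examples, PTR's update converges to the correct theory from every initial assignment of weights in (0,1), whatever the depth of the theory and the number of flaws. The same holds with high probability when examples are processed singly with small steps. This is a global convergence theorem for EM on noisy-OR/noisy-AND trees with arbitrarily many hidden layers. It can fail if two observables are correlated, however weakly, or if one observable occurs twice.

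## 1. Introduction

A common way to repair an approximately correct rule base is to soften it. Each clause and literal receives a weight, the weights are adjusted to fit examples, and elements whose weights collapse are blamed for the errors. The adjustment is a local search on a nonconcave objective, so it is natural to ask whether it blames the right elements.

Consider the following theory of loan approval.

*approve ← can-repay ∧ ¬risky*
*can-repay ← employed ∧ homeowner*
*can-repay ← has-guarantor*
*risky ← past-default ∧ large-amount.*

Suppose that the literal *homeowner* is superfluous and that the third clause is wrong. Two things might go badly. First, the superfluous literal makes the second clause look unreliable, so the weight of that clause may fall. The correction that reaches a literal is proportional to the weight of its clause. The clause might therefore die before its literal is fixed, and stay dead. Second, fractional weights under *can-repay* and under *risky* might compensate for one another, so that neither part has a reason to improve. In a deep theory both effects can occur at every level.

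We prove that neither effect can be permanent.

### 1.1. Two Lines of Earlier Work

One line of work studies revision as a computational problem. Finding the best revision is intractable in general (Greiner, 1999), although some forms of repair are tractable (Argamon-Engelson & Koppel, 1998). Read-once formulas can be revised under deletions with few membership and equivalence queries (Goldsmith et al., 2004), and can be learned in polynomial time under product distributions (Schapire, 1994). These positive results use algorithms designed for their proofs, and do not tell us what weight adjustment does.

The other line adjusts weights. It includes PTR (Koppel et al., 1994), the training of noisy-OR networks (Neal, 1992), and their use in revision (Ramachandran & Mooney, 1998). Koppel et al. prove that, on a tree, one PTR update computes exact conditional probabilities. They also prove that PTR eventually fits its training set. That proof raises the revision threshold until every doubtful edge is handed to an inductive learner, and it does not depend on the weights being informative.

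We will see that the averaged PTR update is an instance of EM (Dempster et al., 1977). Global convergence of EM is known mainly for models with one hidden variable, such as mixtures of two Gaussians (Xu et al., 2016; Daskalakis et al., 2017). Dagan et al. (2022) show that Gaussian latent trees have only one nontrivial stationary point. They prove convergence to it when there is a single hidden node, by excluding degenerate limits on the boundary. We must exclude such limits too, but at every depth. For Boolean targets, Payani and Fekri (2019) argue that a single layer of product-form units converges. Malach and Shalev-Shwartz (2019) learn tree-structured circuits in polynomial time, training one layer at a time under a local correlation assumption. We know of no earlier global convergence theorem for simultaneous updating of all the weights in a noisy-OR/noisy-AND tree of arbitrary depth.

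### 1.2. Revision by Updating Alone

We switch off PTR's repair procedure and let the updates run. For read-once theories with independent observables we show the following.

(1) The averaged update converges to the target from every interior initial weighting. A misleading bias can delay revision but cannot prevent it.

(2) Deleting the edges whose weights are below any fixed threshold eventually gives a theory equivalent to the target.

(3) The conclusion survives averaging over a large finite sample, and processing single exemplars with small steps.

(4) Neither independence nor the read-once condition can be dropped, and convergence can take time exponential in the depth.

We do not settle the case in which single exemplars are processed with full steps, as in the original implementation.

Section 2 fixes the representation. Section 3 states the convergence theorems and explains why they hold, Section 4 gives their limits, and Section 5 concludes. All proofs are in Appendices A–D, and Appendix E lists the notation. A reader who wants only the main idea can go from Section 2 to Section 3.2.

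## 2. Representing the Problem

### 2.1. Domain Theories as Trees

Koppel et al. represent a theory Γ by its *dt-graph*, in which each proposition, clause and negated literal is a NAND node. Edges lead from a proposition to its clauses, from a clause to its literals, and from a negated proposition to that proposition. One further edge, which we call 0, leads into the root. The root is not a leaf.

We call Γ *read-once* if its dt-graph is a tree whose leaves are literals over distinct observables. There are $n$ edges, and $ch(e)$ is the set of child edges of $e$. An *example* $x$ assigns truth values to the observables, and $x_e$ is its restriction to the observables beneath $e$. For a leaf edge, $z_e=1$ if its literal is false and $z_e=0$ otherwise.

A *subgraph* is a vector $b\in\{0,1\}^n$ indicating which edges are kept. An edge is *used* if it is kept and the node it leads to is false. The indicator of this event is

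$$U_e=b_ez_e\quad\text{for a leaf edge},\qquad U_e=b_e\prod_{k\in ch(e)}(1-U_k)\quad\text{otherwise}.$$

The subgraph classifies $x$ as OUT if $U_0=1$, and as IN otherwise.

The *target* Θ is a nonconstant classification computed by some subgraph. An observable is *relevant* if Θ depends on it, and an edge is *relevant* if there is a relevant observable beneath it.

In a subgraph computing Θ, every relevant edge is kept and has nonconstant $U_e$. An irrelevant child of a relevant edge must then have constant $U$, and that constant must be 0. So Θ is also computed by keeping exactly the relevant edges. We write $T_e$ for the value of $U_e$ in this subgraph. Thus $T_0=1-\Theta$, and $T_e=0$ for irrelevant $e$.

We say that the observables are *independent* if examples are drawn from a product distribution in which each observable takes both values with positive probability. The symbol $\mathbb E$ denotes expectation over examples.

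### 2.2. Weights and Flow

A *weighting* $p\in[0,1]^n$ defines a random subgraph that keeps each edge $e$ independently with probability $p_e$. The probability that $e$ is used on $x$ is

$$r_e=p_e\rho_e,\qquad\text{where}\quad \rho_e=z_e\ \text{ for a leaf edge},\qquad \rho_e=\prod_{k\in ch(e)}(1-r_k)\ \text{ otherwise}.$$

PTR's *flow* through $e$ is $u_e=1-r_e$. In particular, $u_0(x)$ is the probability that $x$ is classified IN.

A weighting is *interior* if every weight, including that of the root edge, lies strictly between 0 and 1. The default weighting of Koppel et al. is interior. A subtree that is certain to be correct can be accommodated by regarding it as a single observable.

### 2.3. The Updating Rule

Fix $0\le\varepsilon<1/2$. Given a classified example, or *exemplar*, PTR sets $v_0=1-\varepsilon$ if it is IN and $v_0=\varepsilon$ if it is OUT. Writing $f$ for the parent of $e$, it computes from the top down

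$$v_e=1-(1-u_e)\frac{v_f}{u_f}\quad(e\ne0),\qquad p_e^{new}=1-(1-p_e)\frac{v_e}{u_e}\quad(\text{all }e).$$

Let $\dot p=\mathbb E[p^{new}]-p$ be the average change. A *trajectory* starts at an interior weighting and follows the *averaged update* $p(t+1)=p(t)+\dot p(t)$. We also allow trajectories in continuous time, with $dp/dt=\dot p$. For these, sums over $t$ are to be read as integrals.

Put $q=\varepsilon+(1-2\varepsilon)T_0$ and

$$\ell=q\log r_0+(1-q)\log(1-r_0),\qquad L(p)=\mathbb E\,\ell,$$

omitting any term whose coefficient is zero. Appendix A shows that

$$\dot p_e=p_e(1-p_e)\,\partial_eL, \tag{1}$$

where $\partial_e$ is the derivative with respect to $p_e$. When $\varepsilon=0$ we have $L\le0$, with equality exactly when the flow equals Θ on every example.

## 3. Finding the Flawed Elements

### 3.1. Averaging Over Exemplars

**Theorem 1** (*Convergence*): Let Γ be read-once, let the observables be independent, and let Θ be a nonconstant classification obtained from Γ by deleting edges. Then every trajectory converges, and the following holds at its limit.

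(i) If $\varepsilon=0$, then $u_0(x)=\Theta(x)$ for every example $x$.

(ii) If $0<\varepsilon<1/2$, then $u_0$ depends on exactly the relevant observables. It has the same value on all OUT examples and a strictly larger value on every IN example.

Part (ii) also covers classifications that are flipped independently with probability $\nu<1/2$. The update is affine in $q$, so such noise only replaces ε by $\varepsilon+\nu-2\varepsilon\nu$.

**Corollary 1**: Under the hypotheses of Theorem 1, let $\varepsilon=0$.

(i) The weight of every relevant edge tends to 1.

(ii) For any threshold $\sigma\in(0,1)$ and all sufficiently large $t$, deleting the edges with $p_e(t)<\sigma$ gives a theory equivalent to Θ.

(iii) Every local maximum of $L$ on $[0,1]^n$ with finite value is a global maximum.

For the loan theory, Theorem 1 implies that the weight of *homeowner* tends to 0 and the weight of its clause tends to 1, even if the expert believed the opposite. A sound edge may fall below the threshold along the way, but it recovers.

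### 3.2. Why the Updates Do Not Get Stuck

The proof has three stages.

First, the weights converge, and they travel only a finite distance (Appendix A). This is not enough, because the update has many bad fixed points. For example, if two weights on the path to a relevant observable are zero, then changing either one alone has no effect.

Second, we study a relevant branch whose flow becomes constant (Appendix B). Such a branch carries a correlation with the target that tends to revive it, although this correlation may itself be tending to zero. We show that the branch can stay silent only if its parent pushes against it with a force that does not vanish in the limit. The argument descends through the branch, measuring time at each edge by the amount of signal that edge has received.

Third, we examine the limit from the leaves upward (Appendix C). An inequality for the function $-s\log s$ rules out compensation among fractional weights, and leaves each edge that still affects the root with just two values of flow. Each value is either always on the correct side or is held with complete confidence. At the root, a confident mistake gives a correct classification probability zero. This is impossible, since the likelihood never decreases.

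### 3.3. Samples and Single Exemplars

The average in Theorem 1 is over the whole distribution. It can be replaced in two ways.

**Theorem 2**: Under the hypotheses of Theorem 1, let $\varepsilon=0$, and fix an interior initial weighting and $\delta\in(0,1)$. In each of the following processes the flow converges to Θ with probability at least $1-\delta$:

(i) the update averaged over one fixed sample of $m$ independent exemplars, if $m$ is sufficiently large;

(ii) the update $p\leftarrow p+\eta(p^{new}-p)$ applied to a stream of independent exemplars, if the constant $\eta>0$ is sufficiently small.

We give no explicit bounds on $m$ or η.

## 4. Limits of the Result

The updating rule and identity (1) make sense for any distribution, and also when several leaves mention the same observable. Convergence to the target does not extend to these cases.

**Theorem 3**: Let $\varepsilon=0$. In cases (i) and (ii) there is a nonempty open set of initial weightings from which $L$ stays bounded away from 0.

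(i) *Correlated observables.* The theory is $g\leftarrow P\wedge Q$ and the target is $P$. The observables are unbiased and $\Pr[P=Q]=1/2-\delta$, for any $0<\delta<1/2$.

(ii) *A repeated observable.* The theory consists of $g\leftarrow P$ and $g\leftarrow P\wedge Q$, the target is $P\vee Q$, and examples are uniform.

(iii) *Depth.* For all large odd $n$ there is an instance of Theorem 1 with $n$ edges and all initial weights in $\{1/2,3/4\}$, in which the flows of any two examples differ by at most $(2/3)^n$ during the first $(3/2)^n$ averaged updates.

## 5. Conclusions

We have shown that PTR's averaged update is by itself a complete revision method for read-once theories with independent observables and flaws correctable by deletion. Several extensions remain open.

*Full steps.* With $\eta=1$ the weights do not follow the averaged trajectory, and we do not know whether they always reach the target.

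*Missing elements.* If the target needs new literals over new observables, it looks to the given theory like a random subgraph with fractional weights. Appendix C uses the fact that the target is deterministic.

*Bounded depth.* Theorem 3(iii) needs a deep theory. A polynomial bound may hold when the depth is fixed and the initial weights and observable probabilities are bounded away from 0 and 1.

## Appendix A: Updating as Likelihood Ascent

In this appendix, leaves may share observables, and the distribution may be any one that gives positive probability to both classes. Let $D_e=\partial\ell/\partial r_e$, computed by the chain rule along the path from $e$ to the root. In particular,

$$D_0=\frac q{r_0}-\frac{1-q}{1-r_0}.$$

**Lemma A1**: At an interior weighting, $p_e^{new}=p_e+p_e(1-p_e)\,\partial_e\ell$.

**Proof of Lemma A1**: We show by induction on depth that $v_e/u_e=1-r_eD_e$. At the root, both sides equal $(1-q)/(1-r_0)$. If $f$ is the parent of $e$, then $r_fD_f=-(1-r_e)D_e$, so

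$$v_e=1-r_e(1-r_fD_f)=(1-r_e)(1-r_eD_e).$$

Hence $p_e^{new}=p_e+(1-p_e)r_eD_e$. Finally, $r_eD_e=p_e\partial_e\ell$. □

This proves (1). Let $y$ be the true class, flipped with probability ε, and let $\Pr_p(y\mid x)$ be the probability that the random subgraph gives $x$ the class $y$. Then $L=\mathbb E\log\Pr_p(y\mid x)$. Direct differentiation gives

$$p_e(1-p_e)\,\partial_e{\Pr}_p(b)=(b_e-p_e){\Pr}_p(b). \tag{2}$$

So $p_e+\dot p_e$ is the average of $\Pr_p(b_e=1\mid x,y)$, which is the EM update.

**Lemma A2**: Every trajectory remains interior, does not decrease $L$, and satisfies $\sum_t\|\dot p(t)\|<\infty$. At its limit $p^*$, the value of $L$ is finite, and

$$\partial_eL>0\ \Rightarrow\ p_e^*=1,\qquad \partial_eL<0\ \Rightarrow\ p_e^*=0. \tag{3}$$

Moreover, if $p^\circ$ is a local maximum of $L$ with finite value, then $L\le L(p^\circ)$ along every trajectory that starts close enough to $p^\circ$.

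**Proof of Lemma A2**: We use the standard Łojasiewicz argument (Absil et al., 2005), with a change of variables to handle the boundary. Consider discrete time first.

The class IN is compatible with $b_0=0$ and any values of the other coordinates. The class OUT forces $b_0=1$. Hence the averaged posterior probabilities lie in $(0,1)$.

Let $N^2=\sum_ep_e(1-p_e)(\partial_eL)^2$, so that $\|\dot p\|_2\le N/2$. Jensen's inequality, applied to the posterior distribution of $b$, gives

$$L(p+\dot p)-L(p)\ge\sum_e\mathrm{KL}(p_e+\dot p_e\,\|\,p_e),\qquad \mathrm{KL}(a\|a')=\int_{a'}^a\frac{a-s}{s(1-s)}\,ds.$$

The trajectory therefore stays in the compact set $\{L\ge L(p(0))\}$. On this set $L$ is analytic and $|\partial_eL|\le M$ for some $M$. In the integral for edge $e$, the denominator is at most $1/4$, and also at most $(1+M)p_e(1-p_e)$. Thus

$$L(p+\dot p)-L(p)\ge\max\Big\{2\|\dot p\|_2^2,\ \frac{N^2}{2(1+M)}\Big\}. \tag{4}$$

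The inequality of Łojasiewicz (1965) says that a function $F$ analytic near $\theta^*$ satisfies $|F-F(\theta^*)|^{\vartheta}\le C\|\nabla F\|$ near $\theta^*$, for some $C$ and some $\vartheta\in(0,1)$. Let $p^*$ be an accumulation point of the trajectory, and substitute $p_e=\sin^2\theta_e$. The gradient of $L$ in θ has norm $2N$. Put $\Delta(t)=L(p^*)-L(p(t))\ge0$. Whenever $p(t)$ is in a suitable neighborhood of $p^*$, we get $\Delta^\vartheta\le2CN$. Together with (4) and the concavity of $s^{1-\vartheta}$, this gives

$$\|\dot p(t)\|_2\le C'\big(\Delta(t)^{1-\vartheta}-\Delta(t+1)^{1-\vartheta}\big).$$

The right side telescopes. So once the trajectory is close enough to $p^*$, it never leaves the neighborhood, and it has finite length.

The same estimate applies at a local maximum $p^\circ$. There $N(p^\circ)=0$, so a step from a nearby point lands in the region where $L\le L(p^\circ)$, and Δ stays nonnegative. This proves the last assertion.

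If $\partial_eL(p^*)>0$, then $p_e$ eventually increases, and by (1) it cannot converge to a value below 1. The other half of (3) is symmetric.

In continuous time, $dL/dt=N^2$ replaces (4). The trajectory stays interior because $\log(p_e/(1-p_e))$ changes at the bounded rate $\partial_eL$. The rest of the proof is the same. □

## Appendix B: Branches That Fall Silent

In Appendices B and C we assume the hypotheses of Theorem 1. We use two standard inequalities for functions of independent variables.

*Harris's inequality* (Harris, 1960): if $F$ and $H$ are monotone in the same direction in each variable, then $\mathrm{Cov}(F,H)\ge0$. The inequality is strict if both depend on a common variable, as one sees by conditioning on that variable. It applies to $r_e$ and $T_e$, since the direction in which either varies with a leaf is determined by the parity of the path to that leaf.

*The Efron–Stein inequality* (Efron & Stein, 1981): a Boolean function of independent bits with means $p_j$ has variance at most $\sum_jp_j(1-p_j)\Pr[j\text{ is pivotal}]$. For fixed $x$, the function $U_e$ is monotone in each $b_j$, in a direction that does not depend on $x$. Therefore

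$$r_e(1-r_e)\le\sum_jp_j(1-p_j)\,|\partial_jr_e|. \tag{5}$$

Write $m_e=\mathbb Er_e$ and $\tau_e=\mathbb ET_e<1$. Define $B_0=1$ and, for $k\in ch(e)$,

$$B_k=B_e\,p_e\prod_{l\ne k}(1-r_l).$$

Here and below, such products range over $ch(e)$. The function $B_e$ depends only on observables that are not beneath $e$. When these are fixed, $r_0$ is an affine function of $r_e$ with slope $s_eB_e$, where $s_e=\pm1$ according to the parity of the depth of $e$. Thus $D_e=s_eB_eD_0$.

Define the *exposure* $w_e=\mathbb EB_e$ and the *signal* $\gamma_e=\mathbb E[D_e\mid x_e]$. By independence, for $k\in ch(e)$,

$$\partial_eL=\mathbb E[\gamma_e\rho_e],\qquad \gamma_k=-p_e\,\mathbb E\Big[\gamma_e\prod_{l\ne k}(1-r_l)\ \Big|\ x_k\Big],\qquad w_k=w_ep_e\prod_{l\ne k}(1-m_l). \tag{6}$$

**Lemma B1**: Suppose that $L$ is finite and $w_e>0$. If $r_e(x)\le r_e(x')$ and $T_e(x)\ge T_e(x')$, then $\gamma_e(x)\ge\gamma_e(x')$. Equality holds only if both hypotheses are equalities.

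**Proof of Lemma B1**: Fix the observables not beneath $e$. Then $T_0$ is affine in $T_e$ with slope $s_eB_e^T$, where $B_e^T\in\{0,1\}$ is the value of $B_e$ in the target subgraph. The function $D_0$ is strictly decreasing in $r_0$ and strictly increasing in $T_0$. So $D_e=s_eB_eD_0$ satisfies the required inequality. It does so strictly if the values of $r_e$ differ and $B_e>0$, or if the values of $T_e$ differ and $B_eB_e^T>0$.

We have $\mathbb EB_e>0$ by assumption. If the values of $T_e$ differ, then $e$ is relevant. In that case $\mathbb E[B_eB_e^T]$ is a product of positive weights and of factors

$$\mathbb E[(1-r_l)(1-T_l)]\ge(1-m_l)(1-\tau_l)>0.$$

Averaging over the fixed observables gives the result. □

**Theorem B1**: Let $p^*$ be the limit of a trajectory. Suppose that $d$ is relevant and that, at $p^*$, we have $w_d>0$ and $r_d$ is constant. Then $\mathbb E\gamma_d\ne0$ at $p^*$.

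**Proof of Theorem B1**: Suppose instead that $\mathbb E\gamma_d=0$ at $p^*$. In this proof all quantities are functions of $t$, and a star denotes their value at $p^*$. Terms $o(1)$ tend to zero as $t\to\infty$, uniformly in $x$. Along the trajectory $w_e>0$ and $m_e<1$, so we can define

$$\hat\gamma_e=\frac{\gamma_e}{w_e},\qquad \alpha_e=\mathbb E\hat\gamma_e,\qquad \lambda_e=\frac{\mathbb E[(1-r_e)(1-T_e)]}{(1-m_e)(1-\tau_e)}.$$

Harris's inequality gives $\lambda_e\ge1$. Also $\lambda_e\le1/(1-\tau_e)$, so $\lambda_e=1$ if $e$ is irrelevant.

*The form of the signal.* We claim that for each relevant edge $e$ at or beneath $d$,

$$\hat\gamma_e=\alpha_e+\beta_e(T_e-\tau_e)+o(1), \tag{7}$$

where $\alpha_e$ is bounded and $\beta_e$ lies between two positive constants. For $e=d$, this follows from Lemma B1 at $p^*$ and continuity. If it holds for $e$, then (6) gives, for each child $k$,

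$$\hat\gamma_k=-\alpha_e+\beta_e\tau_e-\beta_e(1-T_k)\prod_{l\ne k}(1-\tau_l)\lambda_l+o(1).$$

This proves (7) for relevant $k$, and shows that $\hat\gamma_k=\alpha_k+o(1)$ for irrelevant $k$. Since $\tau_e=\prod_l(1-\tau_l)$, in both cases

$$\alpha_k=-\alpha_e-\beta_e\tau_e\Big(\prod_{l\ne k}\lambda_l-1\Big)+o(1). \tag{8}$$

Put $\Lambda_e=\prod_l\lambda_l$, or $\Lambda_e=1/\tau_e$ if $e$ is a leaf edge. The same computation gives

$$\partial_eL=w_e\,\mathbb E[\rho_e]\,\big(\alpha_e+\beta_e\tau_e(\Lambda_e-1)+o(1)\big). \tag{9}$$

*Stuck edges.* Call a set $S$ of times *$e$-small* if $\sum_{t\in S}w_e(t)<\infty$. An $e$-small set is $k$-small for each child $k$, because $w_k\le w_e$. Write $\alpha_e\succeq0$ if $\{t:\alpha_e<-c\}$ is $e$-small for every $c>0$. Define $\alpha_e\preceq0$ symmetrically.

Call a relevant edge $e$ at or beneath $d$ *stuck* if

(a) $r_e^*$ depends on no relevant observable,

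(b) $\alpha_e\succeq0$, unless $r_e^*\equiv1$, and

(c) $\alpha_e\preceq0$, unless $r_e^*\equiv0$.

The edge $d$ is stuck, since $\alpha_d\to0$. We show that every stuck edge $e$ has a stuck child, which is impossible in a finite tree. There are four cases.

**Case 1**: $r_e^*\equiv1$.

Then $e$ is not a leaf edge, and each child $l$ has $r_l^*\equiv0$, so $\lambda_l\to1$. By (c) and (8), a relevant child $k$ has $\alpha_k\succeq0$. Hence $k$ is stuck.

In the remaining cases $r_e^*\not\equiv1$, so $\alpha_e\succeq0$.

**Case 2**: Some relevant child $k$ has $r_k^*\equiv1$.

Since each $\lambda_l\ge1$, equation (8) gives $\alpha_k\preceq0$. Hence $k$ is stuck.

From now on, no relevant child has $r_k^*\equiv1$. Say that $e$ is *cut* if $p_e^*=0$ or some irrelevant child $l$ has $r_l^*\equiv1$. If $e$ is not cut, then $r_e^*\not\equiv0$, and $r_e^*$ depends on each observable on which any child's $r^*$ depends. An uncut leaf edge depends on its own observable.

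**Case 3**: $e$ is a leaf edge, or some child's $r_k^*$ depends on a relevant observable.

By (a), $e$ is cut. We derive a contradiction.

We have $\liminf\Lambda_e>1$. For a leaf edge this holds by definition, and otherwise it follows from the strict form of Harris's inequality for $r_k^*$ and $T_k$. So by (8) and (9), outside an $e$-small set of times, $\partial_eL\ge0$ and $\gamma_l<0$ pointwise for every irrelevant child $l$. At those times $\partial_lL\le0$.

At all times, $|\partial_eL|$ and $|\partial_lL|$ are $O(w_e)$. By (1), the relative changes in $p_e$ and in $1-p_l$ therefore have summable negative parts. As the trajectory is interior, $p_e^*>0$ and $p_l^*<1$. So $e$ is not cut.

**Case 4**: $e$ is not a leaf edge, and no child's $r^*$ depends on a relevant observable.

Now $\lambda_l\to1$ for every child $l$. Indeed, if $l$ is relevant, then $m_l^*<1$ and $r_l^*$ is independent of $T_l$. So $\alpha_l=-\alpha_e+o(1)$ for every child.

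Let $k$ be a relevant child. It satisfies (a). To show that it is stuck, it suffices to show that $S=\{t:|\alpha_e|>c\}$ is $k$-small for each $c>0$. If $e$ is not cut, this follows from (b) and (c).

Suppose that $e$ is cut. Since $m_k^*<1$, we have $w_k=w_em_e/(1-m_k)=O(w_em_e)$. The trajectory has finite length, so it is enough to prove that

$$\|\dot p\|_1\ge\tfrac c4\,w_em_e\qquad\text{for all large }t\in S. \tag{10}$$

If $p_e^*=0$, then (9) gives $|\dot p_e|=(1-p_e)\,w_em_e\,|\alpha_e+o(1)|$, and (10) follows.

Otherwise, some irrelevant child $l$ has $r_l^*\equiv1$. At each large $t\in S$, the signal $\gamma_l$ has one sign for all $x$, and its magnitude is at least $cw_l/2$. For each edge $j$ at or beneath $l$, we have $\partial_jL=\mathbb E[\gamma_l\,\partial_jr_l]$, and $\partial_jr_l$ also has one sign for all $x$. By (5),

$$\sum_j|\dot p_j|\ \ge\ \tfrac c2\,w_l\,\mathbb E[r_l(1-r_l)]\ \ge\ \tfrac c4\,w_l(1-m_l)\ =\ \tfrac c4\,w_em_e .$$

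This proves (10), and completes the proof of the theorem. □

## Appendix C: Proof of Convergence

All quantities in this appendix are evaluated at the limit of a trajectory. Put $G_e=p_e\partial_eL$. By (3) and (6), for $k\in ch(e)$,

$$G_e=\mathbb E[\gamma_er_e]=-\mathbb E[\gamma_k(1-r_k)],\qquad G_e\ge0,\qquad G_e=0\ \text{ unless }\ p_e=1. \tag{11}$$

Call $e$ *live* if $w_e>0$ and $r_e$ is not constant. If $e$ is live, then $p_e>0$ and no child has $r_k\equiv1$. Hence every child has positive exposure, and at least one child is live unless $e$ is a leaf edge.

**Lemma C1**:

(i) Every live edge is relevant.

(ii) Let $d$ be a child of $e$ with $w_d>0$ and $r_d\equiv m<1$. If $G_e>0$, then $m=0$. If $G_e=0$, then $d$ is irrelevant.

(iii) The root edge is live.

**Proof of Lemma C1**: (i) The root edge is relevant. If $k$ is a child of $e$, then (11) gives

$$\mathrm{Cov}(\gamma_k,r_k)=(1-m_k)G_k+m_kG_e\ge0.$$

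If $k$ were live and irrelevant, then by Lemma B1, $\gamma_k$ would be a strictly decreasing function of the nonconstant $r_k$. The covariance would then be negative.

(ii) We have $G_d=m\,\mathbb E\gamma_d\ge0$ and $G_e=-(1-m)\,\mathbb E\gamma_d$. If $G_e>0$, then $\mathbb E\gamma_d<0$, so $m=0$. If $G_e=0$, then $\mathbb E\gamma_d=0$, and Theorem B1 shows that $d$ is irrelevant.

(iii) Suppose that $r_0\equiv m$. Since $L$ is finite and Θ is nonconstant, $0<m<1$. So each child has positive exposure and a constant value below 1. If $G_0>0$, then $p_0=1$ and, by (ii), $m=1$. Hence $0=G_0=m\,\mathbb E\gamma_0$, contradicting Theorem B1. □

**Definition** (*Settled*): A live edge $e$ is *settled* if $r_e$ takes exactly two values $lo_e<hi_e$ and the indicator $h_e$ of the upper value satisfies both of the following.

(H) Either $\mathbb E[\gamma_eh_e]>0$ and $hi_e=1$, or $\mathbb E[\gamma_eh_e]=0$ and $T_e=1$ whenever $h_e=1$.

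(L) Either $\mathbb E[\gamma_e(1-h_e)]<0$ and $lo_e=0$, or $\mathbb E[\gamma_e(1-h_e)]=0$ and $T_e=0$ whenever $h_e=0$.

**Theorem C1**: Every live edge other than the root edge is settled.

We first establish a lemma that also applies at the root, and show that it and Theorem C1 imply Theorem 1.

Let $e$ be a live non-leaf edge whose live children form a set $K$ of settled edges. For $k\in K$, put $\theta_k=(1-hi_k)/(1-lo_k)\in[0,1)$. Call $k$ *soft* if $\theta_k>0$. With the convention $0^0=1$,

$$r_e=\pi Y,\qquad Y=\prod_{k\in K}\theta_k^{h_k},\qquad \pi=p_e\prod_{d\in ch(e)\setminus K}(1-m_d)\prod_{k\in K}(1-lo_k)>0.$$

Let $Y_k$ be the product $Y$ with its $k$th factor omitted. By (6),

$$\gamma_k=-\frac{\pi}{1-lo_k}\,\mathbb E[\gamma_eY_k\mid x_k]. \tag{12}$$

**Lemma C2**: In this situation:

(i) $\mathbb E[\gamma_eYh_k]=0$ for each $k\in K$. If $k$ is soft, then $T_e=0$ whenever $h_k=1$.

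(ii) If $G_e>0$, then $\pi=1$. If $G_e=0$, then $T_e=1$ whenever $Y=1$.

**Proof of Lemma C2**: (i) We have $Yh_k=\theta_kY_kh_k$, which vanishes if $k$ is not soft. If $k$ is soft, then $hi_k<1$, so the second alternative of (H) holds for $k$. Both assertions follow from this, using (12) for the first.

(ii) By (i) and (12), for each $k\in K$,

$$G_e=\pi\,\mathbb E[\gamma_eY_k(1-h_k)]=-(1-lo_k)\,\mathbb E[\gamma_k(1-h_k)].$$

Suppose that $G_e>0$. Then each $lo_k=0$ by (L), $p_e=1$ by (11), and each $m_d=0$ by Lemma C1(ii). So $\pi=1$.

Suppose that $G_e=0$. Then (L) gives $T_k=0$ whenever $h_k=0$, and Lemma C1(ii) gives $T_d\equiv0$ for the other children. The event $Y=1$ means that every $h_k$ is 0, so it implies $T_e=1$. □

**Proof of Theorem 1**: The trajectory converges by Lemma A2. By Lemma C1(iii) and Theorem C1, Lemma C2 applies to the root edge. Note that $\gamma_0=D_0$.

Let $\varepsilon=0$. If some child $k$ were soft, then $T_0=0$ and $\gamma_0<0$ wherever $h_k=1$. This would give $\mathbb E[\gamma_0Yh_k]<0$, contrary to Lemma C2(i). So $Y$ takes only the values 0 and 1. If $G_0=0$, then $\gamma_0=1/r_0$ wherever $Y=1$, which gives $G_0=\Pr[Y=1]>0$, a contradiction. Hence $G_0>0$ and $\pi=1$. So $r_0$ takes only the values 0 and 1. As $L$ is finite, $r_0=T_0$ everywhere.

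Let $\varepsilon>0$. As $L$ is finite, $0<r_0<1$ everywhere. So every live child is soft, and $\pi<1$, whence $G_0=0$. Lemma C2 now says that $Y=1$ if and only if $T_0=1$. Thus the flow attains its minimum exactly on the OUT examples. In particular, it depends on every relevant observable. It depends on no other observable, because the leaf edge of any observable on which it depends is live, and therefore relevant. □

**Proof of Theorem C1**: We use induction from the leaves. Let $f$ be the parent of $e$.

If $e$ is a live leaf edge, then $h_e=z_e=T_e$, $lo_e=0$ and $hi_e=p_e>0$. Since $\mathbb E[\gamma_eh_e]=\partial_eL$, condition (H) follows from (3). Condition (L) follows from

$$\mathbb E[\gamma_e(1-h_e)]=-G_f-(1-p_e)\partial_eL=-G_f\le0.$$

Now let $e$ be a live non-leaf edge whose live children are settled. Lemma C2(ii) gives $(1-\pi)G_e=0$. Therefore

$$\mathbb E[\gamma_e(1-Y)]=\mathbb E[\gamma_e(1-r_e)]-(1-\pi)G_e/\pi=-G_f\le0. \tag{13}$$

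*Step 1: if some child is soft, then $|K|=1$.*

Suppose that $k$ is soft, so that the event $0<Y<1$ is nonempty. On this event some soft child has $h=1$, so $T_e=0$. By Lemma B1, $\gamma_e$ is a strictly decreasing function of $Y$ on this event, and is larger still wherever $Y=0$.

With $0\log0=0$, Lemma C2(i) gives

$$\mathbb E[\gamma_eY\log Y]=\sum_{l\text{ soft}}\log\theta_l\;\mathbb E[\gamma_eYh_l]=0.$$

So $\gamma_e\ge0$ at some value of $Y$ in $(0,1)$. Let $y_0$ be the largest such value. Then $\gamma_e>0$ where $Y<y_0$, and $\gamma_e<0$ where $y_0<Y<1$.

The function $\varphi(s)=-s\log s/(1-s)$ is strictly increasing on $[0,1)$, since its derivative is $(s-1-\log s)/(1-s)^2$. Consider

$$W=\gamma_e\big(\varphi(y_0)(1-Y)+Y\log Y\big).$$

For $Y<1$, this equals $\gamma_e(1-Y)(\varphi(y_0)-\varphi(Y))$. So $W=0$ where $Y\in\{y_0,1\}$, and $W>0$ elsewhere. But (13) gives

$$\mathbb EW=\varphi(y_0)\,\mathbb E[\gamma_e(1-Y)]\le0.$$

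Hence $Y$ takes only two values. If there were a second live child $k'$, it would take the three values $1>\theta_k>\theta_k\theta_{k'}$.

*Step 2: condition (H).*

By Step 1, either $|K|=1$ or no child is soft. In both cases $r_e$ takes two values, with $hi_e=\pi$ and $h_e=\prod_{k\in K}(1-h_k)$. By Lemma C2(i), $\mathbb E[\gamma_eh_e]=\mathbb E[\gamma_eY]=G_e/\pi$. So (H) is Lemma C2(ii).

*Step 3: condition (L).*

If $K=\{k\}$, then $1-h_e=h_k$. By (12), $\mathbb E[\gamma_e(1-h_e)]$ is a negative multiple of $\mathbb E[\gamma_kh_k]$. So (L) for $e$ follows from (H) for $k$.

Otherwise no child is soft, so $lo_e=0$ and $Y=h_e$. By (13), $\mathbb E[\gamma_e(1-h_e)]\le0$, and it remains to treat the case of equality.

For nonempty $J\subseteq K$, let $g(J)$ be the conditional mean of $\gamma_e$ given that $h_k=1$ for exactly the children in $J$. On all these events $r_e=0$, so $\gamma_e$ is one fixed increasing function of $T_e$, by Lemma B1. The conditional probability that $T_e=1$ is a product over the children, in which $k\in K$ contributes $\Pr[T_k=0\mid h_k]$. By Harris's inequality, this product cannot increase when $J$ is enlarged. Hence $g(J)\le g(\{k\})$ for $k\in J$.

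By (12), $g(\{k\})$ is a negative multiple of $\mathbb E[\gamma_kh_k]$, which is nonnegative by (H). So every $g(J)\le0$, and equality in (13) forces $\mathbb E[\gamma_kh_k]=0$ for all $k\in K$. Then (H) gives $T_k=1$ whenever $h_k=1$. Consequently $T_e=0$ whenever $h_e=0$. □

**Proof of Corollary 1**: By Theorem 1, the probability that the random subgraph is not equivalent to Θ tends to zero. Every subgraph equivalent to Θ keeps all relevant edges, which proves (i). The subgraph obtained by thresholding $p(t)$ has probability at least $\min(\sigma,1-\sigma)^n$ under $p(t)$, which proves (ii). By Lemma A2, a local maximum with $-\infty<L<0$ would trap a trajectory, which proves (iii). □

## Appendix D: Samples, Single Exemplars and Counterexamples

Throughout this appendix $\varepsilon=0$. Let $Z$ be the set of weightings whose flow equals Θ on every example. Let $F(x)$ be the probability that the random subgraph misclassifies $x$, so that $L=\mathbb E\log(1-F)$.

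**Lemma D1**: If an interior weighting $p$ is within $\ell_1$-distance $1/2$ of $Z$, then $\|\dot p\|_1\ge|L(p)|/2$, for any distribution of examples.

**Proof of Lemma D1**: Let $p'\in Z$ satisfy $\|p-p'\|_1\le1/2$. Put $c_e=1$ if $p'_e=0$, $c_e=-1$ if $p'_e=1$, and $c_e=0$ otherwise.

A subgraph $b$ that misclassifies any example has probability zero under $p'$. So $\sum_ec_e(b_e-p'_e)\ge1$, and hence $\sum_ec_e(b_e-p_e)\ge1/2$. By (2), $\sum_ec_ep_e(1-p_e)\partial_eF\ge F/2$. Therefore

$$-\sum_ec_e\dot p_e\ \ge\ \tfrac12\,\mathbb E\frac F{1-F}\ \ge\ \tfrac12|L|. \qquad\square$$

**Proof of Theorem 2**: By compactness, there is $\kappa>0$ such that every weighting with $L\ge-\kappa$ is within $\ell_1$-distance $1/2$ of $Z$.

(i) By Theorem 1, choose $t_0$ with $L(p(t_0))>-\kappa/4$. Let $L'$ be the objective for the empirical distribution, and let $p'(t)$ be its trajectory. For large $m$, with probability at least $1-\delta$, two things hold. Every example has at least half its true probability, so that $L\ge2L'$. Also $L'(p'(t_0))>-\kappa/2$, by the continuity of $t_0$ updates in the distribution.

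Since $L'$ does not decrease, $L(p'(t))\ge-\kappa$ for all $t\ge t_0$. By (4) and Lemma D1, each later update raises $L'$ by at least $(L')^2/(2n)$. Hence $L'\to0$, and so $L\to0$.

(ii) By Theorem 1 in continuous time, choose a time $s$ at which $L>-\delta\kappa/4$. Up to time $s$, the trajectory lies in a compact subset of the open cube, near which $p^{new}-p$ is bounded and Lipschitz with mean $\dot p$. Doob's and Gronwall's inequalities show that the process after $\lfloor s/\eta\rfloor$ exemplars converges in probability to $p(s)$ as $\eta\to0$. This is the usual differential-equation approximation (Kushner & Yin, 2003). So for small η, the process reaches $L>-\delta\kappa/2$ with probability at least $1-\delta/2$.

On the set $\{L\ge-\kappa\}$, we have $F(x)=O(|L|)$, and $1-F(x)$ is bounded below. By (2), $p_e(1-p_e)|\partial_eF|\le F$. So each step has length $O(\eta|L|)$. The second derivatives of $L$ are bounded near this set, and $N^2\ge4\|\dot p\|_2^2\ge L^2/n$ by Lemma D1. For small η, the expected gain in one step is therefore at least

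$$\eta N^2-O(\eta^2L^2)\ \ge\ \eta L^2/(2n).$$

Thus $-L$, stopped on leaving the set, is a nonnegative supermartingale. It leaves with probability at most $\delta/2$. Almost surely, if it never leaves, then $\sum_tL^2<\infty$, and so $L\to0$. □

**Proof of Theorem 3**: For (i) and (ii), by Lemma A2 it suffices to exhibit a local maximum with $-\infty<L<0$. In each case we give a point that maximizes $L$ on a face of the cube, and at which $L$ strictly decreases in each coordinate direction leaving that face.

(i) Give the root edge weight $1/2$, the clause weight $p_1=0$, the literal $P$ weight 0, and the literal $Q$ weight 1. On the face $p_1=0$ the flow is constant, so $L\le-\log2$, with equality at this point. There

$$\partial_1L=\mathbb E[(2P-1)Q]=-\delta<0.$$

(ii) Give the root edge weight $3/4$. Give the first clause weight $1/2$ and its literal weight $2/3$. Give the second clause weight $p_2=1$, its literal $P$ weight $4/5$, and its literal $Q$ weight $p_Q=0$.

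On the face $p_2=1$, $p_Q=0$, the flow does not depend on $Q$, so $L\le-\frac12\log2$. Equality holds at this point, where $r_0=0$ if $P=1$, and $r_0=\frac34\cdot\frac56\cdot\frac45=\frac12$ if $P=0$. The two transverse derivatives are

$$\partial_2L=\tfrac12\cdot\tfrac38>0,\qquad \partial_QL=-\tfrac14\cdot\tfrac38+\tfrac14\cdot\tfrac14<0.$$

(iii) Let the theory be a chain of one-literal clauses that ends in one unbiased observable, and let it be its own target. Its dt-graph is a path of $n$ edges. Give the root edge weight $3/4$ and all other edges weight $1/2$.

Under any weighting, the flows of the two examples differ by $\Pi=\prod_ep_e$. So Jensen's inequality gives $L\le-\log2+\Pi$. The map $s\mapsto(1-s)/2$ halves the distance to $1/3$, so initially $|r_0-1/2|\le2^{-n}$. Hence $L(p(0))\ge-\log2-4\cdot2^{-n}$. For large $n$, (4) then shows that every step has length at most 1.

Let $t$ be the first time at which $\|p(t)-p(0)\|_2>\sqrt n/8$. For large $n$, the mean weight is at most $2/3$ up to and including time $t$, so $\Pi\le(2/3)^n$ throughout. By the Cauchy–Schwarz inequality and (4),

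$$\frac n{64}\ <\ t\sum_{s<t}\|\dot p(s)\|_2^2\ \le\ \frac t2\big(L(p(t))-L(p(0))\big)\ \le\ t\,(2/3)^n .$$

So $t>(3/2)^n$ for large $n$. □

## Appendix E: Guide to Notation

| Symbol | Meaning |
|---|---|
| $p_e$, $\dot p_e$ | The weight of edge $e$, and its average change in one update. |
| $r_e=p_e\rho_e$ | The probability that $e$ is used. The flow is $u_e=1-r_e$. |
| $T_e$ | The indicator that $e$ is used in the target. |
| $m_e$, $\tau_e$ | The means of $r_e$ and $T_e$ over examples. |
| $L$ | The expected log-likelihood. |
| $w_e$ | The exposure: the probability that $e$ is pivotal for the root. |
| $\gamma_e$ | The signal reaching $e$, as a function of the observables beneath it. |
| $G_e$ | The quantity $p_e\partial_eL$. |
| $lo_e$, $hi_e$, $h_e$ | The two values of a settled edge, and the indicator of the upper one. |
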